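# Point-to-Subspace Query in $\ell^1$ Needs Quadratic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-subspace recognizer keeps a record of $n$ subspaces of dimension $r$ and must find the one closest to a query point. We ask how many bits this record needs when the nearest subspace wins by a fixed factor and each query is to be answered correctly with probability $2/3$. In $\ell^2$, about $r$ bits per subspace suffice, up to logarithmic factors. We prove that in $\ell^1$ every scheme needs $\Omega(r^2)$ bits per subspace, however large the fixed factor is, already in ambient dimension $2r$. The bound is tight within a factor $\log r$, and it extends, up to logarithmic factors, to every $\ell^p$ with $0<p<2$. The proof has two parts: (1) a quotient of $\ell^p$ whose norm cannot be approximated from substantially fewer than $r$ linear measurements; (2) a general theorem that converts a lower bound on measurements into a lower bound on bits that is larger by a factor of at least order $r$.

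**Key words.** $\ell^1$ point-to-subspace distance, nearest subspace search, space lower bounds, linear sketches, Kashin subspaces

**AMS subject classifications.** 68P05, 68Q17, 68W20, 46B07

## 1. Introduction

Many recognition systems describe each object by a linear subspace of image space, and assign a test image to the object whose subspace is nearest. The $\ell^1$ distance is a common choice for this comparison because it tolerates occlusions and other gross errors. Its computational cost is well known: a distance that has a closed form in $\ell^2$ becomes the value of a linear program.

Sun, Zhang and Wright [18] showed that these linear programs can be made small. Suppose that the query $q\in\mathbb R^D$ is closer to one of the $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n$ than to all the others, by a factor $\eta>1$. Then a Cauchy matrix $P$ with $d=\mathrm{poly}(r\log n)$ rows preserves the nearest subspace with constant probability. The subspaces $P\mathcal S_i$ can be computed at training time, so the search runs on a compressed database that holds one $d\times r$ matrix per object.

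This record does not grow with $D$, but it is at least quadratic in $r$. In $\ell^2$ one can do much better: after projecting, keep only a few random normal vectors of each subspace. Could a cleverer training stage achieve the same saving in $\ell^1$?

**This paper.** We study the question with no restriction on the form of the record or on the computation that uses it.

**Problem 1.1.** *How many bits must be stored about $\mathcal S_1,\dots,\mathcal S_n$ so that, for any fixed query with distance gap $\eta$, the nearest subspace can be identified with probability $2/3$?*

For every fixed $\eta$, the answer is $nr^2$ in $\ell^1$ and $nr$ in $\ell^2$, up to logarithmic factors. Robustness therefore costs memory as well as time. When $D=2r$, no scheme for $\ell^1$ does substantially better than storing a basis of every subspace. Within the range $p\in(0,2]$ proposed in [18], the Euclidean distance is the only one for which a polynomial saving is possible.

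**Relationship to existing work.** Theorem 2.2 of [18] shows that a projection chosen independently of the database needs $d\ge r$ rows. This does not bound storage. The rank argument behind it applies equally to $\ell^2$, where nearly linear storage suffices.

The closest work on bits concerns the *subspace sketch* problem of Li, Wang and Woodruff [15], in which one stores a matrix $A$ with $r$ columns so as to estimate $\|Ax\|_p$ within a factor $1\pm\varepsilon$. If each $x$ need only be handled with constant probability, the cost for $p<2$ is $\tilde\Theta(r/\varepsilon^2)$ bits. Quadratic bounds are known when one record must be correct for *all* $x$ at once: $\Omega(r^2)$ for $1\le p\le2$ [15], recently sharpened by Li [13] to $\tilde\Omega(r^2/\varepsilon^2)$ for $1\le p<2$. Those proofs recover the hard matrix from the record using exponentially many queries, which the guarantee in Problem 1.1 does not permit. We know of no earlier bound for Problem 1.1 beyond the nearly linear one. Quadratic communication bounds are also known for subspace membership over a finite field with one-sided error [17], and for problems in which both parties hold matrices [5].

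The first half of our proof is a sketching lower bound for a quotient of $\ell^p$. Andoni, Krauthgamer and Razenshteyn [1] derive sketching lower bounds for general norms from non-embeddability. That route stops at $\sqrt r$ here, since the Kadec–Snobar theorem embeds $\ell^1/\mathcal S$ into $\ell^1$ with distortion $1+\sqrt r$. We use instead two laws that are hard to distinguish in Gaussian noise, a method from nonsmooth functional estimation [4, 12] that Yang [20] recently applied to sketching Schatten norms. Our scalar pair follows the device of Jacod and Reiss [9], in which jumps imitate a Gaussian component at low frequencies.

The second half is related to theorems that replace general algorithms by linear sketches [7, 14], and to the lifting of nonadaptive decision trees to one-way communication [16]. What we need differs from these: every real linear measurement must cost $r$ stored numbers, although all measurements act on the same query.

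Among our upper bounds, the quadratic one is a small refinement of the median sketch of Indyk [8] and Backurs et al. [2], and the Euclidean one uses standard tools. We include their proofs so that all bounds refer to the same model.

**Notation.** We write $\mathrm{dist}_p(q,\mathcal S)=\min_{v\in\mathcal S}\|q-v\|_p$, also for $p<1$. The orthogonal projection onto $W$ is $\Pi_W$, the spectral norm of $A$ is $\|A\|$, and its pseudoinverse is $A^\dagger$. The total variation distance between the laws of two random vectors is $\mathrm{TV}$. The letters $g,g',g_1,g_2,z$ denote standard Gaussian variables or vectors, independent of everything else.

## 2. Our Model and Main Results

A finite record cannot resolve arbitrarily small distances, so the model includes a resolution parameter $B$. Call $q\ne0$ *admissible*, with answer $i_\star$, if

$$
\mathrm{dist}_p(q,\mathcal S_i)\ \ge\ \max\big\{\eta\,\mathrm{dist}_p(q,\mathcal S_{i_\star}),\ \|q\|_p/B\big\}\qquad\text{for all } i\ne i_\star. \tag{2.1}
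$$

An *$s$-bit scheme* consists of an encoder, which maps a database to a string in $\{0,1\}^s$, and a decoder, which maps a string and a query to an index. Both are arbitrary measurable maps. They share a random seed that is independent of the database and the query. The seed, which may contain projection matrices, is not counted in $s$. For every database and every admissible query, the decoder must return $i_\star$ with probability at least $2/3$.

Let $\mathsf M_p$ be the least such $s$. Throughout we assume

$$
D\ge 2r,\qquad 2\le n\le 2^r,\qquad B\ge\max\{r^3,r^{3/p}\}. \tag{2.2}
$$

**Theorem 2.1.** *Fix $p\in(0,2)$ and $\eta>1$. There are $c,C>0$, depending only on $p$ and $\eta$, such that for all sufficiently large $r$,*

$$
\frac{c\,nr^2\log B}{(\log r)^{p/(2-p)}}\ \le\ \mathsf M_p\ \le\ C\,nr^2\log B .
$$

*For $p=2$, with constants depending only on $\eta$,*

$$
c\,nr\log B\ \le\ \mathsf M_2\ \le\ C\,nr\log n\,\log B .
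$$

For example, suppose $n$ and $B$ are polynomial in $r$. Then an $\ell^1$ recognizer needs between $\Omega(r^2)$ and $O(r^2\log r)$ bits per object, while an $\ell^2$ recognizer needs $O(r\log^2 r)$.

The fixed gap in Theorem 2.1 can be arbitrarily large. A gap that grows polynomially with $r$ does help. To exploit it, we add a second compression, which depends on the subspace, to the Cauchy projection of [18].

| A scheme for $\ell^1$ with a large gap |
|---|
| **Seed:** A standard Cauchy matrix $P\in\mathbb R^{d\times D}$ with $d=O(r)$, and $\Gamma\in\mathbb R^{m\times d}$ with iid $\mathcal N(0,1/m)$ entries. |
| **Training:** Let $\Pi_i$ be the projection of $\mathbb R^d$ onto $(P\mathcal S_i)^\perp$. Store the matrices $\Gamma\Pi_i$, rounded. |
| **Search:** Put $u=Pq$. Return the $i$ with the smallest value of $\min_{\Vert x\Vert_1\le\Vert u\Vert_1}\big(\Vert x\Vert_1+2\sqrt d\,\Vert\Gamma\Pi_i(u-x)\Vert_2\big)$. |

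**Theorem 2.2.** *There are numerical constants $c,C>0$ such that for all sufficiently large $r$ and all $1<\eta\le r$,*

$$
\mathsf M_1\ \ge\ c\,nr\Big(1+\frac{r}{\eta^4\log r}\Big)\log B .
$$

*If also $\eta\ge C\log r$, the scheme above gives*

$$
\mathsf M_1\ \le\ C\,nr\Big(1+\frac{r\log^2r}{\eta^2}\Big)\log(nr)\,\log B .
$$

Thus, for polynomial $n$ and $B$, storage of $r^{2-\Omega(1)}$ bits per subspace is possible exactly when $\eta\ge r^{\Omega(1)}$. We do not know which power of $\eta$ is correct, nor whether the factor $\log r$ in the lower bound can be removed. The results are asymptotic, and we have not optimized the constants.

## 3. A Sketch of the Analysis

This section states the three ingredients of the lower bound and explains how they fit together. Complete proofs are in the appendices. From here on $\zeta=1/100$, and constants may depend on $p$.

### 3.1. A quotient that defeats linear measurements

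By Kashin's theorem [10], there is a numerical constant $\kappa\in(0,1]$ such that for every $t$, some $t$-dimensional subspace $F\subset\mathbb R^{2t}$ satisfies

$$
\|f\|_1\ge\kappa\sqrt{2t}\,\|f\|_2\qquad\text{for all } f\in F. \tag{3.1}
$$

Put $\|x\|_X=\mathrm{dist}_p(x,F^\perp)$. This quantity depends only on $\Pi_Fx$. Adding dense Gaussian noise makes it large.

**Lemma 3.1.** *For $p\in(0,2]$ there is $K\ge1$ such that for all $x\in\mathbb R^{2t}$ and $\sigma,R>0$,*

$$
\mathbb P\big[\|x+\sigma g\|_X\le R\,t^{1/p}\big]\le(KR/\sigma)^t .
$$

Nevertheless, such noise can be hidden from a nearly linear number of measurements of $\Pi_Fx$.

**Lemma 3.2.** *Let $p\in(0,2]$, $a\ge1$ and $t\ge t_0(p)$. For a suitable $c=c(p)>0$, put*

$$
m=\Big\lceil c\,t\,a^{-4p/(2-p)^2}(\log t)^{-p/(2-p)}\Big\rceil\ \text{ if } p<2,\qquad m=1\ \text{ if } p=2. \tag{3.2}
$$

*There are random vectors $x_0,x_1\in\mathbb R^{2t}$ with $\mathbb E\|x_j\|_p^p\le8t$ such that, for every subspace $W\subset F$ of dimension less than $m$,*

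$$
\mathrm{TV}\big(\Pi_Wx_0,\ \Pi_W(x_1+ag)\big)\le\zeta/2 .
$$

We first construct two laws that would be indistinguishable after adding strong Gaussian noise. We cannot afford to add that noise, because it would erase the difference in $\|\cdot\|_X$. We add sparse spikes instead, which have small $\ell^p$ norm when $p<2$. By (3.1), every measurement vector in $W$ is spread out and meets many spikes. As seen through $\Pi_W$, the spikes then contain the Gaussian noise we needed.

### 3.2. From measurements to bits

Suppose that the encoder knows a matrix $L\in\mathbb R^{k\times N}$, and the decoder receives $y$ and must decide something about $Ly$. If $m$ linear measurements $VLy$ suffice for the decision, the encoder can store the $mN$ entries of $VL$. The next theorem gives a lower bound of the same form. It does not refer to any particular norm.

**Theorem 3.3.** *There are numerical constants $c,N_0>0$ with the following property. Let $k,m,n'\ge1$ be integers, let $\Lambda\ge N\ge\max\{64k,N_0\}$, and let $\Lambda^{-4}\le\beta\le\zeta/\sqrt k$. Suppose that random vectors $u_+,u_-\in\mathbb R^k$ satisfy:*

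*(a) $\mathrm{TV}(\Pi_Wu_+,\Pi_Wu_-)\le\zeta$ for every subspace $W$ of dimension less than $m$;*

*(b) $\mathbb P[\|u_\pm\|_2>\zeta/\Lambda]\le\zeta$.*

*Independently draw $L_1,\dots,L_{n'}\in\mathbb R^{k\times N}$ with iid $\mathcal N(0,1/N)$ entries, a uniform index $J\in\{1,\dots,n'\}$ and a uniform sign $\chi$. Put $v_\pm=u_\pm+\beta g'$ and*

$$
y=L_J^\dagger v_\chi+(I-L_J^\dagger L_J)z,\qquad\text{so that } L_Jy=v_\chi. \tag{3.3}
$$

*If $w$ is a string of $s\le c\,n'mN\log\Lambda$ bits computed from $L_1,\dots,L_{n'}$, then no function of $(w,J,y)$ equals $\chi$ with probability greater than $0.59$.*

Once $w$ and $J$ are fixed, the decoder is a single test function $\phi(y)$. Its response to $Ly$ is governed by the restriction of a Fourier transform of $\phi$ to the row space of $L$. By Plancherel's identity, that transform is large only on a small set. A random row space is very unlikely to meet this set in $m$ well-separated directions. When it does not, the response near the origin depends essentially on fewer than $m$ linear measurements, and (a) applies. The exceptional probability is small enough for a union bound over all strings.

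### 3.3. Hiding a linear map in a subspace

For a linear map $A:\mathbb R^N\to F$ and a large $\lambda$, the distance from $(\lambda y,0)$ to the subspace

$$
\{(\lambda y',\ Ay'+f):\ y'\in\mathbb R^N,\ f\in F^\perp\}
$$

is comparable to $\|Ay\|_X$. Without the summand $F^\perp$, this penalty device appears in [15, Corollary 1.5]. The subspace has dimension $N+t$, so $N$ and $t$ can both be proportional to $r$.

We arrange such subspaces in pairs. Within one pair, the query has residual proportional to $x_0$ for one subspace and to $x_1+ag$ for the other, where $a$ is a large multiple of $\eta$. Finding the nearest subspace means telling which is which. This gives the following bound.

**Proposition 3.4.** *Let $p\in(0,2]$, $r\ge r_0(p)$ and $1<\eta\le r$. Then $\mathsf M_p\ge c\,nrm\log B$, where $m$ is given by (3.2) with $t=\lfloor r/129\rfloor$ and $a=C\eta$. The constants depend only on $p$.*

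All the lower bounds in Theorems 2.1 and 2.2 follow by substituting (3.2). The upper bounds are proved in Appendix F.

## Appendix A. Preliminaries

For $p\in(0,2]$ we use freely that $\|x+x'\|_p^p\le2\|x\|_p^p+2\|x'\|_p^p$, that $\|x\|_2\le\|x\|_p\le j^{1/p-1/2}\|x\|_2$ on $\mathbb R^j$, and that $\mathbb E|g|^p\le1$. We also use the following standard results.

**(F1) Gaussian singular values** [19, Section 7.3]. Let $A\in\mathbb R^{k\times N}$, $k\le N$, have iid $\mathcal N(0,1/N)$ entries. With probability at least $1-2e^{-N\tau^2/2}$, all its singular values are within $\sqrt{k/N}+\tau$ of $1$.

**(F2) Symmetrization and contraction** [11, Lemma 6.3 and Theorem 4.12]. Let $T$ contain each coordinate independently with probability $\rho$, and let $f_T$ be $f$ with the coordinates outside $T$ set to zero. For a bounded set $\mathcal F$ and a vector $\epsilon$ of independent uniform signs,
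$$\mathbb E\sup_{f\in\mathcal F}\big|\|f_T\|_1-\rho\|f\|_1\big|\le4\,\mathbb E\sup_{f\in\mathcal F}|\langle\epsilon_T,f\rangle|.$$

**(F3) Bernstein's inequality** [3, Chapter 11]. If $G:\mathbb R\to\mathbb C$ is the Fourier transform of a finite complex measure on $[-\Lambda,\Lambda]$, then $\|G'\|_\infty\le\Lambda\|G\|_\infty$.

**(F4) Uniform convergence** [19, Theorem 8.3.23]. For a class of sets of VC dimension $V\ge1$ and $d$ iid samples, the largest difference between empirical and true probabilities has expectation at most $C\sqrt{V/d}$.

**(F5) Matrix deviation** [19, Theorem 9.1.1]. Let $\Gamma$ have $m$ rows and iid $\mathcal N(0,1/m)$ entries. If $\mathcal T$ is the symmetric convex hull of $j\ge2$ vectors of Euclidean norm at most $1$, then
$$\mathbb E\sup_{x\in\mathcal T}\big|\|\Gamma x\|_2-\|x\|_2\big|\le C\sqrt{(\log j)/m}.$$

## Appendix B. Proof of Lemma 3.1

By scaling, assume $R=1$. On the event in question, $\Pi_F(x+\sigma g)=\Pi_Fw$ for some $w$ with $\|w\|_p^p\le t$. Rounding $w$ toward zero gives $w'\in\mathbb Z^{2t}$ with $\|w'\|_p^p\le t$ and $\|w-w'\|_2\le\sqrt{2t}$. The number of such integer vectors is at most

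$$
e^t\Big(\sum_{j\in\mathbb Z}e^{-|j|^p}\Big)^{2t}=C^t .
$$

So $\Pi_F(x+\sigma g)$ lies in one of at most $C^t$ fixed balls of radius $\sqrt{2t}$ in $F$. Each has volume at most $(4\pi e)^{t/2}$. The density of $\Pi_F(x+\sigma g)$ on $F$ is at most $(2\pi\sigma^2)^{-t/2}$. Multiplying the three bounds proves the lemma. ∎

## Appendix C. Proof of Lemma 3.2

If $m=1$, then $W=\{0\}$ and we may take $x_0=x_1=0$. So let $p<2$.

**Step 1: matching low frequencies.** Fix a real even Schwartz function $h_1$ with $\int h_1(x)e^{i\omega x}dx=-\omega^2/2$ for $|\omega|\le1$. Put

$$
I=\int|x|^p|h_1(x)|\,dx,\qquad b=(Ia^2)^{-1/(2-p)},\qquad h(x)=a^2b^3h_1(bx).
$$

Then $\int|x|^p|h|=a^2b^{2-p}I=1$, and $\int h(x)e^{i\omega x}dx=-a^2\omega^2/2$ for $|\omega|\le b$.

Let $\xi_0$ and $\xi_1$ be the sums of the points of Poisson processes on $\mathbb R$ with the finite intensities $\max(h,0)$ and $\max(-h,0)$. Given the absolute values $\alpha_l$ of the points, their signs are independent and uniform. The conditional $p$th absolute moment of the sum is therefore at most $(\sum\alpha_l^2)^{p/2}\le\sum\alpha_l^p$. Hence $\mathbb E|\xi_j|^p\le1$.

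The ratio of the characteristic functions of $\xi_0$ and $\xi_1$ is

$$
\exp\int(e^{i\omega x}-1)h(x)\,dx=e^{-a^2\omega^2/2}\qquad(|\omega|\le b).
$$

Thus $\xi_0$ and $\xi_1+ag$ have the same characteristic function on $[-b,b]$.

**Step 2: removing high frequencies.** Put $\sigma=C_1a^{2/(2-p)}\sqrt{\log t}$. Choose $C_1=C_1(p)$ so large that $\sigma\ge a$ and $e^{-\sigma^2b^2/2}\le t^{-2-2/p}$. Consider

$$
Y_0=\xi_0/\sigma+g',\qquad Y_1=(\xi_1+ag)/\sigma+g' .
$$

By Fourier inversion, their densities differ pointwise by at most

$$
\frac1\pi\int_{|\omega|>\sigma b}e^{-\omega^2/2}d\omega\le e^{-\sigma^2b^2/2}.
$$

Also $\mathbb E|Y_j|^p\le6$, so $\mathbb P[|Y_j|>t^{2/p}]\le6t^{-2}$. Splitting the line at $\pm t^{2/p}$ gives $\mathrm{TV}(Y_0,Y_1)\le7t^{-2}$. If $\boldsymbol\xi_j\in\mathbb R^{2t}$ has iid coordinates distributed as $\xi_j$, it follows that

$$
\mathrm{TV}\big(\boldsymbol\xi_0+\sigma g',\ \boldsymbol\xi_1+ag+\sigma g'\big)\le14/t. \tag{C.1}
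$$

**Step 3: replacing the noise by spikes.** Define $\rho\in(0,1)$ by $\kappa^2\rho^{1-2/p}/8=\sigma^2$. Put $m=\lceil c_1\rho t\rceil$, where $c_1$ is a small numerical constant. This has the form (3.2). We may assume $m\ge2$, so that $\rho t>1/c_1$.

Let $T$ be as in (F2), independent of the $\boldsymbol\xi_j$, and set

$$
w=\rho^{-1/p}(g_1)_T,\qquad x_j=\boldsymbol\xi_j+w .
$$

Since $\mathbb E\|w\|_p^p\le2t$, we have $\mathbb E\|x_j\|_p^p\le8t$.

Fix $W\subset F$ with $\dim W<m$, so that $\dim W\le c_1\rho t$. By (F2),

$$
\mathbb E\sup_{f\in W,\ \|f\|_2\le1}\big|\|f_T\|_1-\rho\|f\|_1\big|\le4\,\mathbb E\|\Pi_W\epsilon_T\|_2\le4\sqrt{\rho\dim W}\le4\rho\sqrt{c_1t}.
$$

By Markov's inequality, the supremum exceeds $\kappa\rho\sqrt{t/2}$ with probability at most $6\sqrt{c_1}/\kappa$. By Chebyshev's inequality, $|T|>4\rho t$ with probability at most $c_1$. Fix a set $T$ for which neither happens. By (3.1), every unit vector $f\in W$ has $\|f_T\|_1\ge\kappa\rho\sqrt{t/2}$, and so

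$$
\mathrm{Var}\big(\langle f,w\rangle\mid T\big)=\rho^{-2/p}\|f_T\|_2^2\ge\rho^{-2/p}\frac{\|f_T\|_1^2}{|T|}\ge\frac{\kappa^2\rho^{1-2/p}}{8}=\sigma^2 .
$$

Given $T$, the Gaussian vector $\Pi_Ww$ therefore has the law of $\sigma\Pi_Wg'$ plus an independent Gaussian vector. Neither projecting nor adding independent noise increases total variation. By (C.1),

$$
\mathrm{TV}\big(\Pi_Wx_0,\Pi_W(x_1+ag)\big)\le14/t+c_1+6\sqrt{c_1}/\kappa .
$$

This is at most $\zeta/2$ for small $c_1$ and large $t$. ∎

## Appendix D. Proof of Theorem 3.3

In the first two steps, fix a measurable $\phi:\mathbb R^N\to[0,1]$ and put $\hat\phi(\xi)=\mathbb E[\phi(z)e^{i\langle\xi,z\rangle}]$. Plancherel's identity gives

$$
\int|\hat\phi(\xi)|^2d\xi=\int\phi(x)^2e^{-\|x\|_2^2}dx\le\pi^{N/2}. \tag{D.1}
$$

**Step 1: for most $L$, the spectrum lies near a small subspace.** For $L\in\mathbb R^{k\times N}$, define a finite measure on $\mathbb R^k$ by

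$$
\mu_L(d\theta)=|\hat\phi(L^\top\theta)|\,(2\pi)^{-k/2}e^{-\beta^2\|\theta\|_2^2/2}\,d\theta .
$$

Let $\Theta$ be the set of tuples $(\theta_1,\dots,\theta_m)$ in which each $\theta_j$ is at Euclidean distance more than $\Lambda$ from $\mathrm{span}(\theta_1,\dots,\theta_{j-1})$. Call $L$ *exceptional for $\phi$* if $\mu_L^{\otimes m}(\Theta)\ge(\zeta2^{-k})^m$.

Let $L$ have iid $\mathcal N(0,1/N)$ entries, and fix a tuple in $\Theta$. Given $L^\top\theta_1,\dots,L^\top\theta_{j-1}$, the vector $L^\top\theta_j$ is Gaussian with covariance at least $(\Lambda^2/N)I$. Its conditional density is thus at most $(N/(2\pi\Lambda^2))^{N/2}$. By Cauchy–Schwarz and (D.1),

$$
\mathbb E\big[\,|\hat\phi(L^\top\theta_j)|\ \big|\ L^\top\theta_1,\dots,L^\top\theta_{j-1}\big]\le\Big(\frac N{2\Lambda^2}\Big)^{N/4}\le\Lambda^{-N/4}.
$$

The measure $(2\pi)^{-k/2}e^{-\beta^2\|\theta\|_2^2/2}d\theta$ has total mass $\beta^{-k}$. Fubini's theorem now gives $\mathbb E\,\mu_L^{\otimes m}(\Theta)\le(\beta^{-k}\Lambda^{-N/4})^m$. For $N_0\ge100$ we have $\zeta^{-1}(2/\beta)^k\le\Lambda^{6k}\le\Lambda^{N/8}$. By Markov's inequality,

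$$
\mathbb P[L\text{ is exceptional for }\phi]\le\Lambda^{-mN/8}. \tag{D.2}
$$

If $L$ is not exceptional, then some subspace $W$ of dimension less than $m$ satisfies

$$
\mu_L\{\theta:\ \mathrm{dist}_2(\theta,W)>\Lambda\}<\zeta2^{-k}. \tag{D.3}
$$

Indeed, if there were no such $W$, integrating over $\theta_m,\theta_{m-1},\dots,\theta_1$ in turn would give $\mu_L^{\otimes m}(\Theta)\ge(\zeta2^{-k})^m$.

**Step 2: for such $L$, the test fails.** Fix $L$ that is not exceptional and has all singular values in $[1/2,2]$. Take $W$ as in (D.3), and put

$$
\Sigma=LL^\top,\qquad\Phi(v)=\mathbb E\,\phi\big(L^\dagger v+(I-L^\dagger L)z\big),\qquad H(v)=\Phi(v)\,e^{-v^\top\Sigma^{-1}v/2}.
$$

We claim that

$$
|\mathbb E\,\Phi(v_+)-\mathbb E\,\Phi(v_-)|\le15\zeta. \tag{D.4}
$$

The vector $Lz\sim\mathcal N(0,\Sigma)$ is independent of $(I-L^\dagger L)z$. Therefore

$$
\hat\phi(L^\top\theta)=\mathbb E\big[\Phi(Lz)e^{i\langle\theta,Lz\rangle}\big]=(2\pi)^{-k/2}(\det\Sigma)^{-1/2}\int H(v)e^{i\langle\theta,v\rangle}dv .
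$$

Let $H_\beta(u)=\mathbb E\,H(u+\beta g')$, which takes values in $[0,1]$. By Fourier inversion,

$$
H_\beta(u)=(\det\Sigma)^{1/2}(2\pi)^{-k/2}\int\hat\phi(L^\top\theta)\,e^{-\beta^2\|\theta\|_2^2/2}\,e^{-i\langle\theta,u\rangle}d\theta .
$$

Let $G(u)$ be the same expression with the integral restricted to $\mathrm{dist}_2(\theta,W)\le\Lambda$. Since $(\det\Sigma)^{1/2}\le2^k$, inequality (D.3) gives $\|G-H_\beta\|_\infty\le\zeta$. In particular $\|G\|_\infty\le2$.

Along any line orthogonal to $W$, the frequencies of $G$ lie in $[-\Lambda,\Lambda]$. By (F3), $G$ is $2\Lambda$-Lipschitz along such lines. Hence

$$
|H_\beta(u)-H_\beta(\Pi_Wu)|\le2\zeta+2\Lambda\|u\|_2 .
$$

By (b), it follows that $\mathbb E|H_\beta(u_\pm)-H_\beta(\Pi_Wu_\pm)|\le5\zeta$.

Next, $0\le\Phi(v)-H(v)\le\min\{1,2\|v\|_2^2\}$. Using (b) and $\beta^2k\le\zeta^2$, we get

$$
|\mathbb E\,\Phi(v_\pm)-\mathbb E\,H_\beta(u_\pm)|\le\zeta+4\zeta^2\le2\zeta .
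$$

Finally, (a) gives $|\mathbb E\,H_\beta(\Pi_Wu_+)-\mathbb E\,H_\beta(\Pi_Wu_-)|\le\zeta$. The errors add up to $2(5\zeta+2\zeta)+\zeta$, which proves (D.4).

**Step 3: a union bound over strings.** For each string $w$ and index $j$, let $\phi_{w,j}(y)$ be the indicator that the guess on $(w,j,y)$ is $+$. For a fixed $w$, the events "$L_j$ is exceptional for $\phi_{w,j}$" are independent over $j$. By (D.2), the probability that at least $\zeta n'$ of them occur for some $w$ is at most

$$
2^s\,2^{n'}\Lambda^{-\zeta n'mN/8}.
$$

This is at most $\zeta$ if $s\le(\zeta/16)\,n'mN\log_2\Lambda$ and $N_0$ is large.

Now let $w$ be the string actually stored. Since $J$ is uniform and independent of the matrices, $L_J$ is exceptional for $\phi_{w,J}$ with probability at most $2\zeta$. By (F1), it has a singular value outside $[1/2,2]$ with probability at most $\zeta$.

Given the matrices and $J$, the guess is correct with probability $\frac12+\frac12(\mathbb E\,\Phi(v_+)-\mathbb E\,\Phi(v_-))$, where $\Phi$ is built from $\phi_{w,J}$ and $L_J$. By (D.4), the overall success probability is at most $\frac12+\frac12(15\zeta+3\zeta)=0.59$. ∎

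## Appendix E. Summing Up: Proof of Proposition 3.4

**Parameters.** Put

$$
t=\lfloor r/129\rfloor,\qquad k=2t,\qquad N=r-t,\qquad n'=\lfloor n/2\rfloor,\qquad\Lambda=B^{1/3}.
$$

Then $N\ge64k$, and (2.2) gives $\Lambda\ge\max\{r,r^{1/p}\}$. With $K$ from Lemma 3.1, $C_2=3(24/\zeta)^{1/p}$ and $C_3=(20/\zeta)^{1/p}$, set

$$
a=2^{1+1/p}KC_3\,\eta,\qquad\beta=\frac{\zeta}{C_2\,a\,t^{1/p}\Lambda},\qquad\delta=C_3\,\beta\,t^{1/p}.
$$

Since $\eta\le r$, we have $1/\beta\le C\Lambda^3$. Thus $\Lambda^{-4}\le\beta\le\zeta/\sqrt k$ for large $r$.

Take $m,x_0,x_1$ from Lemma 3.2, with $x_0$ and $x_1$ drawn independently. Let the columns of $U\in\mathbb R^{2t\times t}$ be an orthonormal basis of $F$, and define

$$
u_+=\beta\big(U^\top x_0,\ U^\top(x_1+ag)\big),\qquad u_-=\beta\big(U^\top(x_1+ag),\ U^\top x_0\big).
$$

We check the hypotheses of Theorem 3.3. A subspace $W\subset\mathbb R^t\oplus\mathbb R^t$ of dimension less than $m$ lies in $W_1\oplus W_2$, where $W_1,W_2$ are its projections to the two factors. Applying Lemma 3.2 to $UW_1$ and $UW_2$ gives (a). By Markov's inequality, each of $\|x_0\|_p,\|x_1\|_p,\|g\|_p$ exceeds $(24t/\zeta)^{1/p}$ with probability at most $\zeta/3$. When none does, $\|u_\pm\|_2\le C_2\beta at^{1/p}=\zeta/\Lambda$. This gives (b).

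**The database and the query.** Let $A_1,\dots,A_n\in\mathbb R^{t\times N}$ have iid $\mathcal N(0,1/N)$ entries, and let $L_j$ be $A_{2j-1}$ stacked on $A_{2j}$. Draw $J,\chi,y$ as in (3.3). With $\lambda=5(2t)^{1/p-1/2}$, put

$$
\mathcal S_i=\{(\lambda y',\ UA_iy'+f):\ y'\in\mathbb R^N,\ f\in F^\perp\},\qquad q=(\lambda y,0).
$$

Each $\mathcal S_i$ has dimension $N+t=r$. The ambient dimension is $N+2t\le2r$, and we pad with zero coordinates to reach $D$.

By definition,

$$
\mathrm{dist}_p(q,\mathcal S_i)^p=\min_{y'}\big(\lambda^p\|y-y'\|_p^p+\|UA_iy'\|_X^p\big).
$$

If $\|A_i\|\le5$, then $\|UA_i(y-y')\|_p\le\lambda\|y-y'\|_p$, and consequently

$$
2^{-1/p}\|UA_iy\|_X\le\mathrm{dist}_p(q,\mathcal S_i)\le\|UA_iy\|_X. \tag{E.1}
$$

**Admissibility.** Let $i_\star=2J-1$ if $\chi=+$, and $i_\star=2J$ otherwise. Let $i'$ be the other index of this pair. We need five events. Below, $o(1)$ refers to $r\to\infty$ and is uniform in $n,\eta,B$.

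1. *All $\|A_i\|\le5$.* By (F1), this fails with probability at most $2^{r+1}e^{-9N/2}=o(1)$.

2. *$\sqrt N/2\le\|y\|_2\le2\sqrt N$.* In (3.3), the second summand is a standard Gaussian vector in a space of dimension $N-k\ge63N/64$. The first has norm at most $2$ when $\|L_J^\dagger\|\le2$ and $\|v_\chi\|_2\le1$. So this fails with probability at most $2\zeta+o(1)$.

3. *$\|UA_{i_\star}y\|_X\le\delta$.* Since $L_Jy=v_\chi$, the left side has the law of $\beta\|x_0+g_1\|_X$. As $\mathbb E\|x_0+g_1\|_p^p\le20t$, this fails with probability at most $\zeta$.

4. *$\|UA_{i'}y\|_X>2^{1/p}\eta\delta$.* The threshold equals $\beta at^{1/p}/(2K)$, and the left side has the law of $\beta\|x_1+g_2+ag\|_X$. By Lemma 3.1, applied conditionally on $x_1+g_2$, this fails with probability at most $2^{-t}$.

5. *$\|UA_iy\|_X>2^{1/p}\eta\delta$ for all $i\notin\{i_\star,i'\}$.* Given $J$ and $y$, each such $UA_iy$ has the law of $N^{-1/2}\|y\|_2\,\Pi_Fg$. On event 2, Lemma 3.1 bounds the failure probability for one index by $(\beta a)^t\le r^{-t}$. The total is at most $2^rr^{-t}=o(1)$.

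For large $r$, all five events hold with probability at least $0.9$. By (E.1), the query is then within distance $\delta$ of $\mathcal S_{i_\star}$, and at distance at least $\eta\delta$ from every other subspace. Moreover $\eta\delta=c/\Lambda$ for a constant $c=c(p)$, whereas

$$
\frac{\|q\|_p}{B}\le\frac{10\,r^{2/p-1/2}}{\Lambda^3}\le\frac{10}{\sqrt r\,\Lambda}.
$$

So (2.1) holds for large $r$.

**Conclusion.** On this random instance, an $s$-bit scheme returns $i_\star$ with probability at least $0.9\cdot\frac23=0.6$. The parity of $i_\star$ determines $\chi$. Fix the seed, and also $A_n$ if $n$ is odd, so that the success probability remains at least $0.6$. The stored string is now a function of $L_1,\dots,L_{n'}$. Theorem 3.3 forces

$$
s>c\,n'mN\log\Lambda\ge c'\,nrm\log B.\qquad∎
$$

## Appendix F. Proof of the Upper Bounds

Fix a database and an admissible query. Write $\Delta_i=\mathrm{dist}_p(q,\mathcal S_i)$ and $\tilde{\mathcal S}_i=\mathcal S_i+\mathrm{span}(q)$. Let $v_\star$ be a point of $\mathcal S_{i_\star}$ nearest to $q$. For odd $d$ and $x\in\mathbb R^d$, let $\mathrm{med}(x)$ be the median of the numbers $|x_j|$.

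**Lemma F.1** (cf. [2, 8]). *Let $\varepsilon\in(0,1/2]$. Let $P\in\mathbb R^{d\times D}$ have iid symmetric $p$-stable entries, scaled so that $|P_{11}|$ has median $1$. If $d\ge C(p,\varepsilon)\,r$, then with probability at least $0.99$,*

$$
(1-\varepsilon)\|w\|_p\le\mathrm{med}(Pw)\le(1+\varepsilon)\|w\|_p\qquad\text{for all } w\in\textstyle\bigcup_i\tilde{\mathcal S}_i .
$$

*Proof.* Consider the slabs $\{x:|\langle x,w\rangle|\le1\}$ with $w\in\bigcup_i\tilde{\mathcal S}_i$. Any $j\ge r$ points define at most $2j$ hyperplanes in each $\tilde{\mathcal S}_i$, so the slabs cut out at most $n(Cj/r)^{r+1}$ subsets of these points. As $n\le2^r$, the VC dimension is $O(r)$.

By stability, each coordinate of $Pw$ has the law of $\|w\|_pP_{11}$. Symmetric stable densities are positive, so
$$\mathbb P[|P_{11}|\le1-\varepsilon]<\tfrac12<\mathbb P[|P_{11}|\le1+\varepsilon].$$
Apply (F4) to the rows of $P$, followed by Markov's inequality. ∎

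**Theorem 2.1 for $p<2$.** Choose $\varepsilon$ with $(1+\varepsilon)/\eta+3\varepsilon<1$, and take $P$ from Lemma F.1 with $d=O(r)$. We have $\|v_\star\|_p^p\le4\|q\|_p^p$ and $\mathbb P[|P_{11}|>\tau]\le C\tau^{-p}$. Hence, with probability at least $0.99$,
$$\|Pv_\star\|_2\le R\|q\|_p,\qquad\text{where } R=Cd^{1/2+1/p}.$$

Let the columns of $Q_i$ be an orthonormal basis of $P\mathcal S_i$. Store a rounding $\tilde Q_i$ with $\|\tilde Q_i-Q_i\|\le\varepsilon/(RB)$. This takes $O(r^2\log B)$ bits per subspace. The decoder returns the index with the least score

$$
\min_{\|\alpha\|_2\le R\|q\|_p}\mathrm{med}(Pq-\tilde Q_i\alpha).
$$

The function $\mathrm{med}$ is $1$-Lipschitz in $\ell^\infty$, so rounding changes each score by at most $\varepsilon\|q\|_p/B$. For any $i\ne i_\star$ this is at most $\varepsilon\Delta_i$, by (2.1). The score of $i$ is thus at least $(1-2\varepsilon)\Delta_i$. The score of $i_\star$ is at most $((1+\varepsilon)/\eta+\varepsilon)\Delta_i$, which is smaller. ∎

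The remaining two schemes store $\Gamma\Pi_i$, as in the table of Section 2. With probability at least $0.99$ we have $\|\Gamma\|\le10\sqrt d$, which bounds the entries to be rounded. Otherwise the encoder stores an arbitrary string.

**Theorem 2.1 for $p=2$.** Choose $\varepsilon$ with $(1+\varepsilon)^2/\eta+2\varepsilon<(1-\varepsilon)^2$. Let $P$ have iid $\mathcal N(0,1/d)$ entries, with $d=\lceil C(\varepsilon)r\rceil$, and take $m=\lceil C(\varepsilon)\log n\rceil$.

By (F1) and a union bound, with probability at least $0.99$ the map $P$ preserves lengths on every $\tilde{\mathcal S}_i$ within a factor $1\pm\varepsilon$. Then $\|\Pi_iPq\|_2=(1\pm\varepsilon)\Delta_i$. Applying (F5) to the directions of the vectors $\Pi_iPq$ gives $\|\Gamma\Pi_iPq\|_2=(1\pm\varepsilon)^2\Delta_i$ for all $i$, with conditional probability at least $0.99$.

Store $\Gamma\Pi_i$ to spectral accuracy $\varepsilon/(2B)$, using $O(r\log n\log B)$ bits per subspace. Rounding changes each value $\|\Gamma\Pi_iPq\|_2$ by at most $\varepsilon\|q\|_2/B$. By (2.1) and the choice of $\varepsilon$, the smallest value belongs to $i_\star$. ∎

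**Theorem 2.2.** Take $P$ from Lemma F.1 with $p=1$, $\varepsilon=1/2$ and $d=O(r)$. Put $u=Pq$ and $\delta_i=\mathrm{dist}_1(u,P\mathcal S_i)$. Since $\|x\|_1\ge\frac d2\,\mathrm{med}(x)$, the lemma gives $\delta_i\ge d\Delta_i/4$.

For a fixed vector $w$, we have $\|Pw\|_1\le Cd\log d\,\|w\|_1$ with probability at least $0.99$. To see this, truncate the $d$ half-Cauchy summands at $200d$ and apply Markov's inequality. Using this for $w=q-v_\star$ and $w=q$, we obtain for all $i\ne i_\star$

$$
\delta_{i_\star}\le C(\log d)\,\delta_i/\eta,\qquad\|u\|_1\le CB(\log d)\,\delta_i. \tag{F.1}
$$

Condition on $P$. Let $\mathcal T$ be the symmetric convex hull of all columns of all the $\Pi_i$, together with the unit vectors along the nonzero $\Pi_iu$. By (F5), with probability at least $0.99$ the map $\Gamma$ changes lengths on $\mathcal T$ by at most $\gamma=C\sqrt{\log(nd)/m}$. Our choice of $m$ below ensures $\gamma\le1/2$.

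For any $x$, the vector $\Pi_i(u-x)$ lies in $(\|\Pi_iu\|_2+\|x\|_1)\mathcal T$, and $\|\Pi_iu\|_2\le\|\Pi_i(u-x)\|_2+\|x\|_1$. This yields an estimate of the Kashin–Garnaev–Gluskin type [6, 10]:

$$
\|\Pi_i(u-x)\|_2\le2\|\Gamma\Pi_i(u-x)\|_2+4\gamma\|x\|_1 .
$$

Also $\delta_i\le\|x\|_1+\sqrt d\,\|\Pi_i(u-x)\|_2$, because $u-x-\Pi_i(u-x)\in P\mathcal S_i$. The score $\hat\delta_i$ of the scheme, before rounding, therefore satisfies

$$
\frac{\delta_i}{1+4\gamma\sqrt d}\le\hat\delta_i\le\delta_i. \tag{F.2}
$$

For the right inequality, take $x$ to be an optimal residual of $u$ with respect to $P\mathcal S_i$.

Let $\eta\ge C'\log r$ and $m=\lceil C'(1+r\eta^{-2}\log^2r)\log(nr)\rceil$, with $C'$ large. Then (F.1) and (F.2) give, for every $i\ne i_\star$,

$$
\hat\delta_{i_\star}\le\hat\delta_i/2,\qquad\|u\|_1\le CB\sqrt d\,(\log d)\,\hat\delta_i .
$$

A spectral error $\tau$ in a stored matrix changes its score by at most $4\tau\sqrt d\,\|u\|_1$. Accuracy $\tau=c/(Bd\log d)$ therefore preserves the winner. This costs $O(md\log B)$ bits per subspace, as claimed. ∎
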